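\documentclass[11pt,leqno]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\PB}{\textsf{PB-bM}\xspace}
\newcommand{\SG}{\textsf{SeqGreedy}\xspace}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eu}{\mathrm{e}}

\title{Tight Round Bounds for Batch-Vote $b$-Matching\\ in Hypergraphs of Large Rank and Bounded Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the number of rounds that \PB, the batch-vote algorithm of Bakhshan, Grosu, Reinst\"adtler, and Schulz for maximal $b$-matching, performs under a uniformly random priority order. Consider hypergraphs with $m$ edges, rank at most $r$, and capacities at most $\beta$. For every fixed $\beta\ge2$ and all $\ln m\le r\le m$, the worst-case expected number of rounds is $\Theta(\sqrt r\log(2m/r))$. With unit capacities it is $\Oh(\log m)$ at every rank. For growing capacities we prove a lower bound of $\Omega(\sqrt r\,\beta^{3/4}\log(m/(r\beta^{3/2})))$ when $r\ge\max\{6\sqrt\beta,\ln m\}$ and $m\ge2r\beta^{3/2}$. In this range our upper bound is larger by a factor of $\Oh(\beta^{1/4}\log\beta)$. With unrestricted rank, the worst case lies between $(1-o(1))\sqrt{2m/\pi}$ and $\sqrt m$. A different voting rule cannot help much: if each vertex sees only the names and fates of its own edges, then finding any maximal $b$-matching takes $\Omega(\sqrt{m/\log m})$ rounds in the worst case, already for $\beta=2$.
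\end{abstract}

\section{Introduction.}\label{sec:intro}

Let $G=(V,E)$ be a hypergraph with $m$ edges in which every vertex $v$ has an integer capacity $b(v)\ge1$. A set of edges is a \emph{$b$-matching} if it covers each vertex $v$ at most $b(v)$ times, and it is \emph{maximal} if no larger $b$-matching contains it. The sequential greedy algorithm (\SG) finds a maximal $b$-matching by scanning the edges in a priority order and accepting each edge that still fits.

Bakhshan et al.~\cite{BGRS} parallelize this scan by voting. In a round of their algorithm \PB, a vertex with $k$ free slots votes for its $k$ highest-priority undecided edges, and the edges supported by all of their vertices are matched. The output is that of \SG, the expected work is linear, and a round has polylogarithmic depth. The number of rounds therefore decides how parallel the algorithm is. They bound it by $m$, and they ask for a better bound under a random order in terms of the rank $r$ (the largest edge size) and the largest capacity $\beta$.

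For $\beta=1$ the rank plays no role, since $\Oh(\log m)$ rounds suffice on every hypergraph~\cite{FN,BB}. One might hope that small capacities change this bound by a factor that depends only on $\beta$. We show that they do not. At capacity two the number of rounds already grows like $\sqrt r$.

The cause is a vertex that withholds a vote on account of earlier edges that can never all be accepted. Such a vertex need not affect the matching, but it makes an edge wait until a conflict elsewhere has been resolved. An edge of size $r$ can be made to wait for $\Theta(r)$ conflicts. A conflict involves two arrivals, so it fits into a time window of relative length $\delta$ with probability about $\delta^2$. Waiting therefore propagates in steps of length about $1/\sqrt r$.

\paragraph{Contributions.}
Let $R^*(m,r,\beta)$ be the largest expected number of rounds of \PB, under a uniformly random order, on hypergraphs with $m$ edges, rank at most $r$, and capacities at most $\beta$.
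\begin{itemize}
\item We prove that $R^*(m,r,\beta)=\Omega\bigl(\sqrt r\,\beta^{3/4}\log(m/(r\beta^{3/2}))\bigr)$ for $\beta\ge2$, $r\ge\max\{6\sqrt\beta,\ln m\}$, and $m\ge2r\beta^{3/2}$ (Section~\ref{sec:lower}).
\item We prove that $R^*(m,r,\beta)=\Oh\bigl(\sqrt{\beta(\beta r+\log m)}\,\log(2m/r)\bigr)$ for $r\le m$ (Section~\ref{sec:upper}). Thus, for every fixed $\beta\ge2$,
\[
R^*(m,r,\beta)=\Theta\bigl(\sqrt r\,\log(2m/r)\bigr)\qquad(\ln m\le r\le m).
\]
\item For every fixed uniform capacity $b\ge2$ we give hypergraphs of polynomial size on which \PB takes $(1+o(1))\sqrt{2m/\pi}>0.79\sqrt m$ rounds with probability $1-o(1)$ (Section~\ref{sec:uniform}). On no hypergraph does the expectation exceed $\sqrt m$.
\item We show that every \emph{local voting rule} needs $\Omega(\sqrt{m/\log m})$ rounds on some hypergraph with $\beta=2$ (Section~\ref{sec:rules}). Such a rule may redraw its priorities and may return any maximal $b$-matching. With unrestricted rank, \PB is thus optimal in this class up to a factor of $\Oh(\sqrt{\log m})$.
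\end{itemize}
We do not determine the exact dependence on growing $\beta$. Our lower bounds need large rank and say nothing about ordinary graphs.

\section{Related work.}\label{sec:related}

Table~\ref{tab:related} compares our bounds with the earlier ones.

\paragraph{Greedy algorithms under a random order.}
Blelloch, Fineman, and Shun~\cite{BFS} bounded the dependence depth of random greedy independent set and matching by $\Oh(\log^2m)$, and Fischer and Noever~\cite{FN} improved this to $\Oh(\log m)$. Blelloch and Brady~\cite{BB} gave the voting implementation for unit capacities that \PB extends. We borrow several ideas from this line of work. Our chains adapt the dependency paths of~\cite{FN}, whose lower bound also uses layers of geometrically changing size. Lemma~\ref{lem:good} is a form of the degree reduction of~\cite{BFS}. Nguyen and Onak~\cite{NO} count paths with monotone arrival times, and Yoshida, Yamamoto, and Ito~\cite{YYI} compare orders that differ by moving an element. A direct count of paths pays a factor of $r$ at every edge of a chain. We move all edges of a chain at once and pay this factor only at every second edge, which gives the square root.

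\paragraph{Independent sets in hypergraphs.}
The $b$-matchings of $G$ form an independence system on $m$ elements. Karp, Upfal, and Wigderson~\cite{KUW} find a maximal set of any such system in $\Oh(\sqrt m)$ rounds by repeatedly accepting a feasible prefix of a random order. Kutten et al.~\cite{KNPR} give a distributed version. Our Lemma~\ref{lem:phases} is the argument of~\cite{KUW} with an explicit constant, and we claim no novelty for its order of magnitude. If every vertex $v$ has degree $b(v)+1$, then the first round of \PB is a step of the permutation algorithm of Beame and Luby~\cite{BL} on the dual hypergraph. See Bercea et al.~\cite{BGHS} for the history of that problem. Some algorithms in that literature delete dominated constraints between rounds. Our lower bounds do not cover them.

\begin{table}[t]
\centering\small
\caption{Expected number of rounds of \PB under a uniformly random order. A lower bound holds for some hypergraph in the stated range.}
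\label{tab:related}
\medskip
\begin{tabular}{@{}lll@{}}
\toprule
Source & Range & Rounds\\
\midrule
Fischer and Noever~\cite{FN} & $\beta=1$ & $\Oh(\log m)$\\
Bakhshan et al.~\cite{BGRS} & all $r,\beta$ & at most $m$\\
Argument of Karp et al.~\cite{KUW} & all $r,\beta$ & $\Oh(\sqrt m)$\\
\midrule
Theorem~\ref{thm:lower} & $\beta\ge2$, $r\ge\max\{6\sqrt\beta,\ln m\}$, & $\Omega(\sqrt r\,\beta^{3/4}\log(m/(r\beta^{3/2})))$\\
 & $m\ge2r\beta^{3/2}$ & \\
Theorem~\ref{thm:upper} & $\ln m\le r\le m$ & $\Oh(\sqrt r\,\beta\log(2m/r))$\\
Corollary~\ref{cor:tight} & fixed $\beta\ge2$, $\ln m\le r\le m$ & $\Theta(\sqrt r\log(2m/r))$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries.}\label{sec:prelim}

\subsection{Arrival times and the greedy matching.}

We write $E(v)$ for the set of edges at a vertex $v$, and $N(x)$ for the set of edges that share a vertex with an edge $x$. The total size of the edges is $m'$. An event holds \emph{with high probability} (w.h.p.) if it fails with probability $\Oh(m^{-\lambda})$, where $\lambda\ge1$ is any constant. Hidden constants may depend on $\lambda$. We assume that $m$ exceeds a sufficiently large absolute constant.

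We describe a priority order by distinct \emph{arrival times} $t(e)>0$, earlier edges having higher priority. Independent times from any common continuous distribution give a uniformly random order. Let $M$ be the output of \SG. Its edges are \emph{accepted}, and the others are \emph{rejected}.

Let $T(v)$ be the arrival time of the $b(v)$-th accepted edge at $v$, or $\infty$ if there is none. The \emph{closing time} of an edge $e$ is
\[
\sigma(e)=\min\bigl\{t(e),\ \min_{v\in e}T(v)\bigr\},
\]
and $e$ is \emph{open} at all times before $\sigma(e)$. An accepted edge $x$ has $\sigma(x)=t(x)$. The \emph{blocker} $\kappa(y)$ of a rejected edge $y$ is the vertex of $y$ with the smallest value of $T$, with ties broken by a fixed order on $V$. Thus $\sigma(y)=T(\kappa(y))<t(y)$.

\begin{lemma}[Moving edges]\label{lem:move}
If accepted edges are moved to earlier times and rejected edges to later times, then $M$ does not change, and no $T(v)$ or $\sigma(e)$ increases.
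\end{lemma}

\begin{proof}
By induction along the order, $M$ is the only $b$-matching such that every edge outside it has a vertex $v$ lying in $b(v)$ earlier edges of the matching. The moves preserve this property. Given $M$, all $T(v)$ and $\sigma(e)$ are nondecreasing functions of the times of the accepted edges alone.
\end{proof}

\subsection{The batch-vote algorithm (\PB).}

Initially all edges are \emph{alive}. In each round, a vertex $v$ that lies in $j$ matched edges votes for its $b(v)-j$ earliest alive edges, or for all of them if there are fewer. Every edge that receives the votes of all its vertices is \emph{matched}. A vertex $v$ with $b(v)$ matched edges is \emph{saturated}, and its remaining alive edges are \emph{discarded} in the same round. Matched and discarded edges are no longer alive.

We use the following results of~\cite[Section~4]{BGRS}. The rounds of \PB behave as just described. Every round matches an edge, and the algorithm stops when no edge is alive. The matched edges are then exactly $M$. The initialization and each round have depth $\Oh(\log^2m')$ w.h.p.

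Let $R$ be the number of rounds, and let $\rho(e)$ be the round in which $e$ is matched or discarded. The voting rule can be restated as follows.
\begin{itemize}
\item[(V)] A vertex $w$ withholds its vote from an alive edge $x\in E(w)$ if and only if at least $b(w)$ edges at $w$ are either already matched, or alive and earlier than $x$.
\end{itemize}

\section{Lower bound in terms of rank and capacity.}\label{sec:lower}

Throughout this section, $\beta\ge2$, $r\ge\max\{6\sqrt\beta,\ln m\}$, and $m\ge2r\beta^{3/2}$. Arrival times are uniform in $(0,1)$.

\subsection{Construction.}

Put $c=\lfloor\beta/2\rfloor$, $g=\lfloor(r-1)/3\rfloor$, and $\eta=1/\sqrt c$. Note that $g\ge r/6\ge\sqrt c$. Let $J$ be the largest integer with $(1+\eta)^J\le m/(r\beta^{3/2})$. Then $J\ge1$, and $\eta/2\le\ln(1+\eta)\le\eta$ gives
\begin{equation}\label{eq:J}
\tfrac12\sqrt c\,\ln\frac{m}{r\beta^{3/2}}\le J\le2\sqrt c\,\ln m .
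\end{equation}
Define $\theta_\ell=\frac12(1+\eta)^{\ell-J-1}$ for $1\le\ell\le J+1$.

The edges are arranged in $J$ \emph{layers}. Layer $\ell$ consists of $g$ disjoint \emph{groups} of $N_\ell=\lceil c/\theta_\ell\rceil\ge2c$ edges each. There are three kinds of vertices.
\begin{itemize}
\item Each group $B$ has a \emph{group vertex} of capacity $c$, which lies in exactly the edges of $B$.
\item Any two distinct groups $B,B'$ in equal or consecutive layers have a \emph{guard} of capacity $2c$, which lies in exactly the edges of $B\cup B'$.
\item Each edge has a private vertex of capacity one, so that the edges are distinct sets.
\end{itemize}
The rank is at most $3g+1\le r$, and the capacities are at most $\beta$. Since $N_\ell\le2c/\theta_\ell$, the number of edges is at most
\[
4gc\sum_{j=1}^J(1+\eta)^j\le8gc^{3/2}(1+\eta)^J\le r\beta^{3/2}(1+\eta)^J\le m .
\]
We add isolated edges until there are exactly $m$.

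The constraint of a guard follows from those of its two group vertices. Hence \SG accepts the first $c$ edges of each group and rejects the rest.

\subsection{Round analysis.}

The guards have no effect on the output, but they order the rounds in which the groups finish. Let $\rho(B)$ be the round in which the group vertex of $B$ saturates.

\begin{lemma}[Guard]\label{lem:guard}
Suppose that $B$ and $B'$ have a guard, and that the $(c+1)$-st edge of $B$ arrives before the $c$-th edge of $B'$. Then $\rho(B')>\rho(B)$.
\end{lemma}

\begin{proof}
Call these two edges $y$ and $x$. No vertex of $y$ saturates before $c$ edges of $B$ are matched. So $y$ is alive at the start of every round $j\le\rho(B)$. Consider $y$, the first $c$ edges of $B$, and the first $c-1$ edges of $B'$. These $2c$ edges lie at the guard and arrive before $x$. At the start of round $j$ each of them is matched or alive, because accepted edges are never discarded. By (V), the guard does not vote for $x$ in round $j$. Thus $\rho(B')\ge\rho(x)>\rho(B)$.
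\end{proof}

Let $q=\lceil(g\sqrt c)^{1/2}\rceil$, so that $q\ge\sqrt c$ and $q^2\le4g\sqrt c$. Divide $[\theta_\ell,\theta_{\ell+1})$ into $q$ intervals of equal length, the \emph{windows} of layer $\ell$. A group of layer $\ell$ \emph{hits} such a window if its $c$-th and $(c+1)$-st edges both arrive in it.

\begin{lemma}[Hitting a window]\label{lem:hit}
There is an absolute constant $\gamma>0$ such that each group hits each window of its layer with probability at least $\gamma/g$.
\end{lemma}

\begin{proof}
It suffices that exactly $c-1$ edges arrive before the window and exactly two inside it. Write $N=N_\ell$, and let the window be $[p,p+\delta)$. Here $p\le1/2$ and $\delta=\eta\theta_\ell/q\le1/4$.

We have $c\le Np\le c+\sqrt c+1$. Let $D$ denote binary relative entropy. The standard estimate of binomial coefficients, followed by $D(a\|p)\le(a-p)^2/(p(1-p))$, gives
\[
\Pr[\mathrm{Bin}(N,p)=c-1]\ \ge\ \frac{\exp\bigl(-N\,D(\tfrac{c-1}N\,\|\,p)\bigr)}{\sqrt{8c}}\ \ge\ \frac{\eu^{-18}}{\sqrt{8c}} .
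\]
Condition on this event. Each of the other $N-c+1\ge\max\{2,N/2\}$ edges arrives in the window independently with probability $\delta/(1-p)\le1/2$. Since $\sqrt c/q\le N\delta\le2\sqrt c/q$, the expected number $\mu$ of such edges satisfies $\sqrt c/(2q)\le\mu\le4$. Exactly two arrive with probability at least $\mu^2\eu^{-2\mu}/4=\Omega(c/q^2)$. The product of the two bounds is $\Omega(\sqrt c/q^2)=\Omega(1/g)$.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
If $\beta\ge2$, $r\ge\max\{6\sqrt\beta,\ln m\}$, and $m\ge2r\beta^{3/2}$, then
\[
R^*(m,r,\beta)=\Omega\Bigl(\sqrt r\,\beta^{3/4}\log\frac{m}{r\beta^{3/2}}\Bigr),
\]
with an absolute hidden constant.
\end{theorem}

\begin{proof}
A constant fraction of the $Jq$ windows are hit in expectation, and each of them costs a round unless some layer is skipped.

Let $X$ be the number of windows that are hit. The groups are independent, so Lemma~\ref{lem:hit} gives $\Ex X\ge(1-\eu^{-\gamma})Jq$. A group hits at most one window, so it hits some window with probability at least $\gamma q/g$. A given layer therefore has no hit with probability at most $\eu^{-\gamma q}$.

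Suppose that every layer has a hit. Choose one group for each window that is hit, and list these groups in the order of their windows. Consecutive groups in the list lie in equal or consecutive layers and satisfy the hypothesis of Lemma~\ref{lem:guard}. Hence $R\ge X$. Since always $X\le Jq$,
\[
\Ex R\ge Jq\,\bigl(1-\eu^{-\gamma}-J\eu^{-\gamma q}\bigr).
\]
By~\eqref{eq:J} and $\ln m\le r\le6g$, we have $J\le12q^2$ and $q^2\ge(\ln m)/6$. So $J\eu^{-\gamma q}\to0$ as $m\to\infty$, uniformly in $r$ and $\beta$. The theorem follows from~\eqref{eq:J}, $q\ge\sqrt{r/6}\,c^{1/4}$, and $c\ge\beta/3$.
\end{proof}

For example, $\Omega(\sqrt m)$ rounds are needed with $\beta=2$ and $r=\lfloor m/6\rfloor$. They are also needed with $\beta=\lfloor\sqrt m/4\rfloor$ and $r=\lceil6\sqrt\beta\,\rceil=\Oh(m^{1/4})$.

\section{Upper bound in terms of rank and capacity.}\label{sec:upper}

In this section $G$ has rank at most $r$ and capacities at most $\beta$. Arrival times are exponential with mean one.

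\subsection{Chains.}

A \emph{chain of length $k$} is a sequence of edges $(x_0,y_1,x_1,\dots,y_k,x_k)$ with decreasing arrival times, in which every $x_i$ is accepted, every $y_i$ is rejected, and
\[
y_i\in N(x_{i-1}),\qquad x_i\in E(\kappa(y_i))\qquad(1\le i\le k).
\]
In a chain, $\sigma(y_i)=T(\kappa(y_i))\ge t(x_i)$. Let $L$ be the largest length of a chain.

\begin{lemma}[Rounds and chains]\label{lem:chain}
For every priority order, $R\le L+1$.
\end{lemma}

\begin{proof}
Let $x\in M$ have $\rho(x)=j\ge2$. Some vertex $w$ withheld its vote from $x$ in round $j-1$. The $b(w)$ or more edges given by (V) cannot all be in $M$, since $x$ is. One of them is thus a rejected edge $y$ that is earlier than $x$ and alive at the start of round $j-1$. Its blocker is unsaturated at that moment and saturates eventually. So some accepted edge $x'\in E(\kappa(y))$ has $\rho(x')\ge j-1$. Moreover $t(x')\le T(\kappa(y))<t(y)$. Starting from an edge matched in round $R$, this step can be taken $R-1$ times.
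\end{proof}

\begin{lemma}[Prefix bound, after~\cite{KUW}]\label{lem:phases}
On every hypergraph with $n\ge1$ edges in uniformly random order, $\Ex[L+1]\le\sqrt n$. Moreover, for every $a\ge1$ we have $L=\Oh(\sqrt n+a)$ with probability at least $1-\eu^{-a}$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:phases}.
\end{proof}

In particular, \PB always satisfies $\Ex R\le\sqrt m$, and its depth is $\Oh(\sqrt m\log^2m')$ w.h.p. We will apply Lemma~\ref{lem:phases} to roughly the first $r$ edges, and count the chains among the others.

\subsection{Counting chains.}

Let $\Lambda=2\beta r+2(\lambda+1)\ln m$. A vector of arrival times is \emph{good} if $\sum_{y\in N(x)}\sigma(y)\le\Lambda$ for every edge $x$.

\begin{lemma}[Closing times]\label{lem:good}
The arrival times are good with probability at least $1-m^{-\lambda}$.
\end{lemma}

\begin{proof}
Fix $x$. Let $A(s)$ count the edges of $N(x)$ accepted by time $s$, and let $Q(s)$ count those open at time $s$. An open edge is accepted if it arrives, so $A$ increases by one at rate $Q(s)$. Hence $2^{-A(s)}\exp(\frac12\int_0^sQ)$ is a martingale with mean one. We always have $A(s)\le\beta r$, and $\int_0^\infty Q=\sum_{y\in N(x)}\sigma(y)$. Thus $\Ex\exp(\frac12\sum_{y\in N(x)}\sigma(y))\le2^{\beta r}$. By Markov's inequality, the sum exceeds $\Lambda$ with probability at most $m^{-\lambda-1}$. Take a union bound over $x$.
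\end{proof}

Assume $r\le m$, and put $t_0=r/m$, $t_1=(\lambda+1)\ln m$, and $H=8+\ln(m/r)$. If the times are good, let $X_k$ be the number of chains of length $k$ whose edges all arrive in $[t_0,t_1]$. Otherwise let $X_k=0$.

\begin{lemma}[Late chains]\label{lem:count}
For every $k\ge1$,
\[
\Ex X_k\le m^{\lambda+3}\Bigl(\frac{\eu H\sqrt{\beta\Lambda}}{k}\Bigr)^{2k}.
\]
\end{lemma}

\begin{proof}
Once $y_i$ is known, there are at most $\beta$ choices for $x_i$, because $y_i$ has only one blocker. The difficulty is that the blocker depends on the arrival times of the chain itself. We give the edges of the chain new times, and show that the blockers can still be recovered one after the other. The old times then become free variables of integration.

\emph{Consistent sequences.}
Let $t'$ be a vector of arrival times, let $s=(s_1,\dots,s_k)$ be positive reals, and let $C=(x_0,y_1,x_1,\dots,y_k,x_k)$ be a sequence of distinct edges. Let $t^{(i)}$ be obtained from $t'$ by setting the time of $x_j$ to $s_j$ for $1\le j<i$. (Equal times occur on a null set, which we ignore.) We call $C$ \emph{consistent with $(t',s)$} if $t'$ is good and the following hold for $1\le i\le k$.
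\begin{itemize}
\item[(C1)] $y_i\in N(x_{i-1})$, and the closing time of $y_i$ under $t'$ is at least $s_i/2$.
\item[(C2)] Under $t^{(i)}$, the edge $y_i$ is rejected and $x_i$ is an accepted edge at its blocker.
\end{itemize}
Fix $(t',s)$ and choose a consistent sequence from left to right. There are $m$ choices for $x_0$. Since $t'$ is good, (C1) leaves at most $2\Lambda/s_i$ choices for $y_i$. The vector $t^{(i)}$ depends only on the edges already chosen, so (C2) leaves at most $\beta$ choices for $x_i$. The number of consistent sequences is therefore at most
\begin{equation}\label{eq:consistent}
m\prod_{i=1}^k\frac{2\beta\Lambda}{s_i}.
\end{equation}

\emph{Moving a chain.}
Let $t$ be good, let $C$ be a chain under $t$, and write $u_i=t(y_i)$ and $s_i=t(x_i)$. Obtain $t'$ by moving, for $1\le i\le k$, the edge $y_i$ to any time $u_i'\ge u_i$ and the edge $x_i$ to any time $s_i'\in[s_i/2,s_i]$. We claim that $C$ is consistent with $(t',s)$. Below, $T$ and $\sigma$ refer to $t$.

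By Lemma~\ref{lem:move}, the vectors $t$, $t'$, and $t^{(i)}$ all give the same matching, and $t'$ is good. The time of each accepted edge is at least half its old value, so the same holds for each closing time. Since $\sigma(y_i)\ge s_i$, this proves (C1).

For (C2), compare $t^{(i)}$ with $t$. The only accepted edges whose times differ are $x_i,\dots,x_k$, and their times are at most $s_i$ under both vectors. Every vertex $v$ of $y_i$ has $T(v)\ge\sigma(y_i)\ge s_i$. If $T(v)>s_i$, then this value is the same under $t^{(i)}$. If $T(v)=s_i$, then $v$ lies in $x_i$, and its new value is at most $s_i$. So either $y_i$ keeps its blocker, or its new blocker is a vertex of the second kind. In both cases the blocker lies in $x_i$. This proves the claim.

\emph{Integration.}
Let $\Delta=\{(u,s):t_1\ge u_1>s_1>\dots>u_k>s_k\ge t_0\}$. Fix $C$, and write the probability that $C$ is counted by $X_k$ as an integral against the density $\prod_e\eu^{-t(e)}$. In this density, substitute
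\[
\eu^{-u_i}=\int_{u_i}^\infty\eu^{-u_i'}\,du_i',\qquad
\eu^{-s_i}=\frac1{\eu^{s_i/2}-1}\int_{s_i/2}^{s_i}\eu^{-s_i'}\,ds_i' .
\]
The variables $u_i'$ and $s_i'$, together with the times of the unmoved edges, form a vector $t'$ with weight $\prod_e\eu^{-t'(e)}$. By the claim, $C$ is consistent with $(t',s)$ throughout the domain of integration. Hence
\[
\Pr[C\text{ is counted by }X_k]\le\int_\Delta\Pr_{t'}[C\text{ is consistent with }(t',s)]\,\prod_{i=1}^k\frac1{\eu^{s_i/2}-1}\,du\,ds,
\]
where $t'$ has independent exponential coordinates.

Sum over $C$ and apply~\eqref{eq:consistent}. With $\varphi(s)=\eu^{-s/8}/s$ and the inequality $\eu^{s/2}-1\ge(s/2)\eu^{s/4}$, we get
\[
\Ex X_k\le m\,(4\beta\Lambda)^k\int_\Delta\prod_{i=1}^k\varphi(s_i)^2\,du\,ds .
\]
The function $\varphi$ is decreasing, so $\varphi(s_i)\le\varphi(u_{i+1})$ for $i<k$. Thus, on $\Delta$,
\[
\prod_{i=1}^k\varphi(s_i)\le\frac{\varphi(t_0)}{\varphi(t_1)}\prod_{i=1}^k\varphi(u_i)\le m^{\lambda+2}\prod_{i=1}^k\varphi(u_i),
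\]
where we used $\varphi(t_0)\le m$ and $1/\varphi(t_1)\le\eu^{t_1}$. The product $\prod_i\varphi(u_i)\varphi(s_i)$ is symmetric in its $2k$ variables, and $\int_{t_0}^\infty\varphi\le H$. Its integral over $\Delta$ is therefore at most $H^{2k}/(2k)!\le(\eu H/(2k))^{2k}$. The lemma follows.
\end{proof}

\subsection{Round analysis.}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $r\le m$. On every hypergraph with $m$ edges, rank at most $r$, and capacities at most $\beta$, the number of rounds of \PB under a uniformly random order is
\[
\Oh\Bigl(\sqrt{\beta(\beta r+\log m)}\;\log\frac{2m}r\Bigr)
\]
w.h.p.\ and in expectation.
\end{theorem}

\begin{proof}
We cut a longest chain at time $t_0$ and bound the two parts separately. The cut loses at most one from the total length.

W.h.p., $\Oh(r+\log m)$ edges arrive before $t_0$. Given their set, their order is uniform. A chain of $G$ among these edges is also a chain of the hypergraph formed by them. By Lemma~\ref{lem:phases}, its length is $\Oh(\sqrt r+\log m)$ w.h.p.

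With probability at least $1-2m^{-\lambda}$, the times are good and no edge arrives after $t_1$. Let
\[
k=\bigl\lceil\max\{\eu^2H\sqrt{\beta\Lambda},\ (\lambda+2)\ln m\}\bigr\rceil .
\]
Lemma~\ref{lem:count} gives $\Ex X_k\le m^{\lambda+3}\eu^{-2k}\le m^{-\lambda}$. So w.h.p.\ every chain after $t_0$ is shorter than $k$.

By Lemma~\ref{lem:chain}, $R=\Oh(H\sqrt{\beta\Lambda}+\log m)$ w.h.p. The first term dominates: if $r\le\sqrt m$ then $H=\Omega(\log m)$, and otherwise $\sqrt\Lambda\ge m^{1/4}$. The bound on the expectation follows from $R\le m$.
\end{proof}

\begin{corollary}[Bounded capacities]\label{cor:tight}
For every fixed $\beta\ge2$ and all $\ln m\le r\le m$,
\[
R^*(m,r,\beta)=\Theta\bigl(\sqrt r\,\log(2m/r)\bigr).
\]
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, apply Theorem~\ref{thm:lower} with capacity bound $2$ and rank bound $\min\{r,\lfloor m/6\rfloor\}$.
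\end{proof}

For general $\beta$ in the range of Theorem~\ref{thm:lower}, the two theorems differ by a factor of $\Oh(\beta^{1/4}\log\beta)$, since $\log(2m/r)=\log(m/(r\beta^{3/2}))+\log(2\beta^{3/2})$.

\section{Hypergraphs of unrestricted rank.}\label{sec:unrestricted}

Without a bound on the rank, the lower bound can be strengthened in two ways. In both constructions $m$ is even and the edges are partitioned into $m/2$ \emph{pairs}. The two edges of a pair are \emph{mates}.

\subsection{Uniform capacities.}\label{sec:uniform}

Fix an integer $b\ge2$. For every set $S$ of $b+1$ edges that contains a pair, the hypergraph $G_{m,b}$ has one vertex of capacity $b$, which lies in exactly the edges of $S$. We identify this vertex with $S$. There are $\Oh(m^b)$ vertices, and no constraint is implied by the others.

We use a theorem of Justicz, Scheinerman, and Winkler~\cite{JSW}. Take $n$ intervals whose $2n$ endpoints are independent and uniform in $(0,1)$, and let $Y_n$ be the largest number of pairwise disjoint ones. Then $Y_n/\sqrt n\to2/\sqrt\pi$ in probability.

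\begin{theorem}[Uniform capacities]\label{thm:uniform}
For every fixed $b\ge2$, the number of rounds of \PB on $G_{m,b}$ under a uniformly random order satisfies $R/\sqrt m\to\sqrt{2/\pi}$ in probability.
\end{theorem}

\begin{proof}
Use uniform times, and view each pair as the interval between its two arrivals. With probability $1-\Oh(1/m)$, the first $b$ edges contain no pair. We show that $R=Y_{m/2}$ on this event.

The following invariant holds at the start of every round. The matched edges contain no pair and precede all alive edges, and the discarded edges are exactly their mates. It is clear for the first round.

Assume the invariant. Let $y$ be the earliest alive edge that arrives after its mate, and let $P$ consist of the matched edges and the alive edges before $y$. Then $P$ contains no pair. It contains the mate of $y$ and the first $b$ edges of the order. By (V), a vertex $S$ can withhold its vote from an edge of $P$ only if $S\subseteq P$, which is impossible. Now let $x$ be an alive edge outside $P$, possibly $y$ itself. Take $x$, $y$, and the mate of $y$, and add edges of $P$ until there are $b+1$. This set is a vertex, and by (V) it withholds its vote from $x$.

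After the round, the matched set is therefore $P$. A saturated vertex consists of $b$ edges of $P$ and the mate of one of them. Every mate of an edge of $P$ lies in such a vertex, because $|P|\ge b$. This restores the invariant.

Each round thus removes exactly the remaining intervals that begin before $t(y)$, the earliest remaining right endpoint. All of them contain $t(y)$, so $Y_{m/2}\le R$. The intervals ending at these $R$ points are pairwise disjoint, so $Y_{m/2}\ge R$.
\end{proof}

The theorem covers the capacities $3$ and $5$ used in the experiments of~\cite{BGRS}. All edges of $G_{m,b}$ have the same size, so it also covers priorities obtained by adding independent, identically distributed continuous noise to the edge size.

\subsection{Arbitrary local voting rules.}\label{sec:rules}

We now keep the round structure of \PB and let the votes be arbitrary. The edges have names $1,\dots,m$. Under a \emph{local voting rule}, each vertex votes for a set of its alive edges that does not exceed its remaining capacity. This set may be any function of
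\begin{itemize}
\item $m$, the round number, and a random string shared by all vertices;
\item the capacity of the vertex and the set of names of its edges;
\item which of these edges have been matched or discarded, and in which rounds.
\end{itemize}
Edges are matched and discarded as before. The class contains batch voting and single voting under a random order. It also contains rules that draw new priorities in every round, rules that abstain, and rules that follow no order at all.

\begin{lemma}[Avoiding a graph]\label{lem:avoid}
Let $\Gamma$ be a simple graph with at least $K$ edges on an even number $n\le m$ of points. A uniformly random pairing of the points contains no edge of $\Gamma$ with probability at most $\eu^{-K/(2m)}$.
\end{lemma}

\begin{proof}
We use induction on $n$, the case $K\le0$ being trivial. Reveal the partner of a point of maximum degree $d$. It is a non-neighbor with probability $1-d/(n-1)\le\eu^{-d/m}$. Deleting the two points removes at most $2d$ edges, and the remaining pairing is uniform. The probability is thus at most $\eu^{-d/m}\eu^{-(K-2d)/(2m)}$.
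\end{proof}

\begin{theorem}[Local voting rules]\label{thm:rules}
For every local voting rule and every sufficiently large even $m$, there is a hypergraph with $m$ named edges, rank below $3m/2$, and capacities at most two with the following property. With probability at least $1-1/m$, the rule takes at least $\lfloor\frac18\sqrt{m/\ln m}\rfloor$ rounds to reach a maximal $b$-matching.
\end{theorem}

\begin{proof}
A vertex of capacity two with three alive edges must refuse one of them, and it does not know which two are mates. We show that these refusals stop all but $\Oh(\sqrt{m\log m})$ new edges per round.

Given a pairing of the names, create a vertex of capacity one for each pair, and a vertex of capacity two for each set of three edges that contains a pair. Every edge has size $3m/2-2$. Mates are never both matched. So the unmatched edge at a saturated vertex is always the mate of a matched edge. In particular, a pair stays alive as long as neither of its edges is matched.

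Fix the random string. For a round $j$ and a set $S$ of three names, consider a vertex of capacity two with edge set $S$ whose edges are all still alive. Let $F_j(S)\in S$ be a name for which it does not vote in round $j$. The functions $F_j$ do not depend on the pairing. Put $K=6m\ln m$ and $U_0=\{1,\dots,m\}$, and define
\begin{align*}
\Gamma_j(x)&=\bigl\{\{a,a'\}\subseteq U_{j-1}\setminus\{x\}:\ a\ne a',\ F_j(\{x,a,a'\})=x\bigr\},\\
U_j&=\{x\in U_{j-1}:\ |\Gamma_j(x)|\ge K\}.
\end{align*}
Let $s=|U_{j-1}\setminus U_j|$. Each triple inside $U_{j-1}\setminus U_j$ contributes to $\Gamma_j(x)$ for one of its members $x$, so $\binom s3\le sK$. This gives $s\le2+\sqrt{6K}\le7\sqrt{m\ln m}$. Hence $U_k\ne\emptyset$ for $k=\lfloor\frac18\sqrt{m/\ln m}\rfloor$.

Now choose the pairing uniformly at random. By Lemma~\ref{lem:avoid}, with probability at least $1-km\cdot m^{-3}\ge1-1/m$, the graph $\Gamma_j(x)$ contains a pair for all $1\le j\le k$ and $x\in U_j$. On this event we claim that no edge of $U_j$ is matched in the first $j$ rounds. Assume the claim for $j-1$, and let $x\in U_j$. Some pair $\{a,a'\}$ belongs to $\Gamma_j(x)$. It lies in $U_{j-1}$, so it is alive at the start of round $j$. If $x$ is alive too, then the vertex $\{x,a,a'\}$ does not vote for it. This proves the claim.

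The same argument shows that some pair is alive at the start of round $k$. An alive edge has no saturated vertex, so the matching is not yet maximal. This holds with probability at least $1-1/m$ over the pairing for every random string. By averaging, for some fixed pairing it holds with at least that probability over the string.
\end{proof}

\section{Conclusion.}\label{sec:conclusion}

For bounded capacities of at least two and $\ln m\le r\le m$, the worst-case expected number of rounds of \PB under a random order is $\Theta(\sqrt r\log(2m/r))$. This answers the question of Bakhshan et al.\ in that range. As a function of $m$ alone, their bound of $m$ rounds can be lowered to $\sqrt m$ in expectation, but not to $0.79\sqrt m$, and no local voting rule gains more than a factor of $\Oh(\sqrt{\log m})$.

These bounds concern voting. Our instances are easy for an algorithm that recognizes their groups or pairs, so a faster algorithm has to give its vertices more information. For growing capacities and large rank, we leave open the gap between $\beta^{3/4}$ in Theorem~\ref{thm:lower} and $\beta$ in Theorem~\ref{thm:upper}.

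\appendix
\section{Proof of Lemma~\ref{lem:phases}.}\label{app:phases}

\begin{proof}
We divide the run of \SG into the phases of~\cite{KUW}, show that the accepted edges of a chain lie in different phases, and bound the number of phases.

\emph{Phases.}
The \emph{pool} of a phase is the set of edges open at its start. The phase ends when an edge of the pool is rejected, or when the whole pool has been scanned. If some edge is still open, the next phase starts at once. In a chain, $\sigma(y_i)\ge t(x_i)$, so $y_i$ belongs to the pool of the phase that accepts $x_i$. It is rejected before $x_{i-1}$ arrives, so $x_{i-1}$ is accepted in a later phase. There are thus at least $L+1$ phases.

Condition on the past at the start of a phase. Let its pool have size $p\ge1$, and let $p'$ edges be open at its end. The pool arrives in uniformly random order. Edges outside the pool are rejected and can be ignored. We have $p-p'=A+Z$, where $A$ edges are accepted in the phase, and $Z$ pool edges are closed but unscanned just after the last acceptance.

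\emph{Expectation.}
Suppose that during the phase $N$ pool edges are unscanned and $z$ of them are closed. We claim that the conditional expectation of $Z$ plus the number of further acceptances in the phase is at least
\[
f(N,z)=\min_{\xi\in[z,\infty)}\Bigl(\xi+\frac{N-\xi}{\xi+1}\Bigr).
\]
For $N=0$ this holds because $f(0,0)\le0$. Let $N\ge1$ and
\[
h=1+f(N-1,z)=\min_{\xi\ge z}\Bigl(\xi+\frac N{\xi+1}\Bigr).
\]
The minimum is attained at $\xi_0=\max\{z,\sqrt N-1\}$. With probability $z/N$, the next pool edge ends the phase with $Z=z$. Otherwise it is accepted, and the number of closed unscanned pool edges does not decrease. Since $f$ is nondecreasing in its second argument, induction bounds the expectation from below by $F(z)$, where $F(\xi)=\xi^2/N+(1-\xi/N)h$.

The function $F$ decreases on $[0,h/2]$. If $\xi_0>z$, then $\xi_0=\sqrt N-1$ and $h=2\sqrt N-1$, so $\xi_0\le h/2$. In all cases,
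\[
F(z)\ge F(\xi_0)=\xi_0+\frac{N-\xi_0}{\xi_0+1}\ge f(N,z),
\]
which proves the claim.

The first pool edge is always accepted. Hence $\Ex[p-p']\ge1+f(p-1,0)=2\sqrt p-1$. By Jensen's inequality, $\Ex\sqrt{p'}\le\sqrt p-1$. Induction on $p$ now shows that the expected number of phases from a pool of size $p$ is at most $\sqrt p$.

\emph{Tail bound.}
Let $d=\sqrt p/2$. If $p-p'\le d$, then for some $1\le j\le d$ the phase ends by a rejection after $j$ acceptances, at a moment when at most $d-j$ of the $p-j$ unscanned pool edges are closed. For each $j$ this has probability at most $(d-j)/(p-j)\le d/p$. The total probability is at most $d^2/p=1/4$.

Thus, whatever the past, a phase satisfies $\sqrt p-\sqrt{p'}\ge(p-p')/(2\sqrt p)\ge1/4$ with probability at least $3/4$. At most $4\sqrt n$ phases can do so. A Chernoff bound gives $\Oh(\sqrt n+a)$ phases with probability at least $1-\eu^{-a}$.
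\end{proof}

\end{document}
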